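# Adaptive control of partially observed Markov decision processes without filter stability: sharp rates for unobserved costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run average control of a partially observed Markov decision process whose transition kernel is known only through estimates. The running cost is bounded, depends on the hidden state, and need not be observed. The spaces are standard Borel, and no mixing or observability is assumed. Suppose that an unknown initial state costs at most $H$ more than the best initial state over any horizon, as happens in a finite model whose dynamic programming equation has a bounded solution. We show that a certainty equivalence policy, restarted at suitable intervals, loses $O(\sqrt H\,\delta)$ per step when the estimate has known Hellinger accuracy $\delta$. Given estimates of accuracy $O(t^{-1/2})$ under every policy, its regret is $O(\sqrt{HT})$. Both orders are optimal, and in general the accuracy must be known. For smooth finite-dimensional families with a common bound $H$ and suitable confidence radii, one self-tuned policy has regret $O(\sqrt{T\log T})$ at every parameter and polylogarithmic regret at almost every parameter.

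*Keywords:* Adaptive control; Markov decision processes; Partial observations; Average-cost optimality; Regret

## 1. Introduction

The classical approach to the adaptive control of a partially observed Markov decision process (POMDP) separates estimation from control. Estimates of the model are taken as given, and are substituted in the filter and in the optimal policy [1–3]. The analysis then rests on two properties: (a) the Hamilton–Jacobi–Bellman (HJB) equation has a solution, and (b) the filter computed from the estimates merges with the true filter. Hsu and Arapostathis [1] derive both from a mixing condition on products of transition matrices. They ask whether the weaker hypothesis that gives (a) in [4] is enough, and whether compact action spaces can be treated.

Later work has widened the conditions for filter stability [5,6]; see [7] for a survey that also covers robustness. Rates are known as well. For positive transition matrices and under rank conditions, regret of order $T^{2/3}$ is obtained in [8], and of order $\sqrt T$ in [9], where the observation model is known. Both orders are up to logarithms. The setting closest to ours is that of [10], with a cost on the hidden state and a bounded solution of the HJB equation. For general parameter sets the Bayesian regret obtained there is of order $T^{2/3}$, and a quantitative form of (b) is assumed.

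Property (b) is natural when costs are unobserved, since a controller with a wrong filter may keep paying without noticing. We show that it is not needed, provided that the controller is restarted periodically. Our hypothesis concerns a quantity $H_n$, the price of not knowing the initial state over horizons up to $n$. In finite models, (a) implies that $H_n$ is bounded. The results are as follows.

1. If $H_n\le H$ for the true model, a kernel of known Hellinger accuracy $\delta$ yields a policy that loses at most $52\sqrt H\,\delta$ per step. Estimates of known accuracy $O(t^{-1/2})$ yield regret $O(\sqrt{HT})$. The constants do not depend on the state, observation or action spaces.
2. If only $H_n=o(n)$, any known accuracy tending to zero yields an optimal adaptive policy. For compact continuous families of finite models, such estimates exist whenever the parameter can be estimated consistently under every policy.
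3. For smooth families with a common bound $H$ and confidence radii of order $\sqrt{(\log t)/t}$, the regret is $O((\log T)^{9/2+\varepsilon})$ at almost every parameter.
4. The orders in the first item are optimal. Moreover, with a compact action space, there is in general no controller that is optimal for every convergent sequence of estimates.

Thus both questions in [1] have positive answers once restarts and a known accuracy are added, and the accuracy cannot in general be dispensed with.

Some ingredients have precedents. Acting in blocks appears in [11]. For completely observed models, variance bounds in terms of the span give the optimal sample complexity [12], and a square-root dependence on the diameter is known to be unavoidable [13]. Comparing means through a variance and a Hellinger distance is classical, and is used in reinforcement learning in [14]. The use of averaged second differences comes from the theory of semiconcave functions [15]. The new ingredients are a variance bound for the unobserved cost under an arbitrary policy (Lemma 4.1) and a doubling argument that controls the curvature of the cost (Lemma 4.4). Neither involves a filter.

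Section 2 presents the model, and Section 3 the assumptions and the adaptive policy. Section 4 contains the perturbation estimates, from which the main results are derived in Section 5.

## 2. The POMDP model

The core state space $\mathcal S$, observation space $\mathcal Y$ and action space $\mathbb U$ are standard Borel. The model is *finite* if all three are finite. If $X_t=x$ and $U_t=u$, a measurable cost $c(x,u)\in[0,1]$ is incurred, and $(Y_{t+1},X_{t+1})$ is drawn from a stochastic kernel $Q(\cdot\mid x,u)$. An admissible policy $\pi\in\Pi$ selects $U_t$, possibly at random, from the record $(U_0,Y_1,\dots,U_{t-1},Y_t)$.

We call a pair $z=(x,\pi)\in\mathcal S\times\Pi$ a *start*, and set
$$F_n(z)\triangleq\mathbb E^\pi_x\sum_{t=0}^{n-1}c(X_t,U_t).$$
Let $\mathcal G_s$ be generated by the record at time $s$ together with $X_0,\dots,X_s$. Substituting this record in $\pi$ gives another admissible policy, which forms with $X_s$ a random start $z_s$. Then
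$$\mathbb E\Bigl[\sum_{t=s}^{s+n-1}c(X_t,U_t)\Bigm|\mathcal G_s\Bigr]=F_n(z_s).\tag{1}$$

For probability measures, let $h(P,P')^2\triangleq\int(\sqrt{dP}-\sqrt{dP'})^2$. Their *affinity* is $\int\sqrt{dP\,dP'}=1-h^2/2$. For kernels, let
$$h(Q,Q')\triangleq\sup_{x,u}h\bigl(Q(\cdot\mid x,u),Q'(\cdot\mid x,u)\bigr).$$
Quantities computed under $Q'$ carry a prime.

### 2.1. Ergodic control

Fix the law $\psi_0$ of $X_0$. The average cost and the optimal cost are
$$J(\pi)\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi_{\psi_0}\sum_{t=0}^{T-1}c(X_t,U_t),\qquad \varrho^*\triangleq\inf_{\pi\in\Pi}J(\pi).$$
A policy is *average-cost optimal* if $J(\pi)=\varrho^*$. Its *regret* is
$$R(T)\triangleq\mathbb E^\pi_{\psi_0}\sum_{t=0}^{T-1}c(X_t,U_t)-T\varrho^*.$$

## 3. Adaptive control

### 3.1. Assumptions on the model

**Definition 3.1.** Let
$$m_n\triangleq\inf_zF_n(z),\qquad M_n\triangleq\inf_\pi\sup_xF_n(x,\pi),\qquad H_n\triangleq\max\Bigl\{1,\ \max_{j\le n}(M_j-m_j)\Bigr\}.$$

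By (1), every block of $n$ steps has expected cost at least $m_n$, so $\varrho^*\ge m_n/n$. Repeating a nearly minimax $n$-step policy gives $\varrho^*\le M_n/n$. Hence every model satisfies
$$n\varrho^*-H_L\le m_n\le n\varrho^*\le M_n\le n\varrho^*+H_L,\qquad n\le L.\tag{2}$$

When $\mathcal S$ and $\mathcal Y$ are finite, we write $Q(y,u)$ for the matrix with entries $Q(y,j\mid i,u)$, and $\|\cdot\|$ for the $\ell^1$ norm. The HJB equation on the probability simplex is
$$\varrho+\mathcal V(\psi)=\min_{u}\Bigl\{\sum_i\psi(i)c(i,u)+\sum_y\|\psi Q(y,u)\|\,\mathcal V\Bigl(\frac{\psi Q(y,u)}{\|\psi Q(y,u)\|}\Bigr)\Bigr\},\tag{3}$$
where terms of zero weight are omitted.

**Lemma 3.1.** *If $\mathcal S$ and $\mathcal Y$ are finite and (3) has a bounded measurable solution, then $H_n\le\max\{1,2\operatorname{osc}\mathcal V\}$ for all $n$.*

**Proof.** Let $v_n(\psi)=\inf_\pi\sum_i\psi(i)F_n(i,\pi)$. Iterating (3) gives $|v_n(\psi)-n\varrho|\le\operatorname{osc}\mathcal V$. Clearly $m_n=\min_\psi v_n(\psi)$. Since policies may be randomized, the vectors $(F_n(i,\pi))_{i\in\mathcal S}$ form a bounded convex set. The minimax theorem then gives $M_n=\max_\psi v_n(\psi)$. □

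**Remark 3.1.** Lemma 3.1 covers the models of [1,4]. In every finite model, $v_n(\psi)/n$ converges to the optimal average cost from $\psi$ [16], uniformly in $\psi$ by equicontinuity. For finite models, therefore, $H_n=o(n)$ means exactly that $\varrho^*$ does not depend on $\psi_0$.

The next assumption is needed only for the polylogarithmic bound. We use $|\cdot|$ for Euclidean and operator norms.

**Assumption 3.1.** The set $\Theta\subset\mathbb R^d$ is open and convex, and there are constants $H,K$ such that:

(i) $H_n(\theta)\le H$ for all $n$ and all $\theta\in\Theta$.

(ii) $Q_\theta(\cdot\mid x,u)$ has a positive, jointly measurable density $q_\theta$ with respect to a stochastic kernel that does not depend on $\theta$. This density is $C^2$ in $\theta$, and for all $x,u,\theta$,
$$\int\exp\Bigl(\frac{|\nabla\log q_\theta|^2+|\nabla^2\log q_\theta|}{K}\Bigr)\,dQ_\theta(\cdot\mid x,u)\le2.$$

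For finite models, (ii) holds locally whenever $Q_\theta$ is $C^2$ and its pattern of zeros is constant. The pattern is arbitrary.

### 3.2. The adaptive policy

Fix a planning tolerance $B>0$.

**Definition 3.2.** A policy $\pi$ is an *$L$-block policy for $Q'$* if $\sup_xF'_L(x,\pi)\le M'_L+B$.

**Remark 3.2.** Block policies always exist. Suppose that $\mathcal S$ has $N$ elements, $\mathcal Y$ is finite, and (3) has a bounded measurable solution $\mathcal V'$ for $Q'$. Run the filter of $Q'$ from the uniform distribution, and apply a selector from the minimizer of (3). The numbers $F'_L(i,\pi)-L\varrho'+\operatorname{osc}\mathcal V'$ are nonnegative, and their average is at most $2\operatorname{osc}\mathcal V'$. So this usual certainty equivalence policy is an $L$-block policy for every $L$, provided that $B\ge2N\operatorname{osc}\mathcal V'$.

Epoch $k\ge0$ consists of the times $2^k\le t<2^{k+1}$. At its beginning, an estimate $\hat Q_k$ is computed from the record. To avoid questions of measurable selection, we take each estimate to have countably many values. In a parametric family this is arranged by rounding.

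The adaptive policy $\hat\pi$ acts arbitrarily at time $0$. In epoch $k$ it selects a power of two $L_k\le2^k$ and an $L_k$-block policy for $\hat Q_k$. It runs this block policy $2^k/L_k$ times, each time with an empty record.

**Assumption 3.2.** There are known numbers $\delta_k\ge2^{-k/2}$ such that $\mathbb E^\pi_{\psi_0}[h(Q,\hat Q_k)^2]\le\delta_k^2$ for all $k$ and all $\pi\in\Pi$.

Given a design constant $\sigma\ge1$, the *fixed schedule* takes for $L_k$ the largest power of two not exceeding $\min\{2^k,\sigma/\delta_k\}$. If $\sigma/\delta_k<1$, it takes $L_k=1$.

For parametric families we also consider estimates with confidence radii.

**Assumption 3.3.** We have $\hat Q_k=Q_{\hat\theta_k}$ with $\hat\theta_k\in\Theta$. For a known $A$, and with $\delta_k=A\sqrt{(k+1)2^{-k}}$,
$$\mathbb P^\pi_\theta\bigl(|\hat\theta_k-\theta|>\delta_k\bigr)\le2^{-k}\quad\text{for all }k,\ \theta\in\Theta,\ \pi\in\Pi.$$

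For each power of two $L\le2^k$, let $\pi^{k,L}$ be an $L$-block policy for $\hat Q_k$. The *self-tuned schedule* uses the one that minimizes
$$\Lambda_k(L)\triangleq\sup\Bigl\{\tfrac1LF^\vartheta_L(x,\pi^{k,L})-\varrho^*_\vartheta:\ x\in\mathcal S,\ \vartheta\in\Theta,\ |\vartheta-\hat\theta_k|\le\delta_k\Bigr\}.\tag{4}$$

**Remark 3.3.** Assumption 3.3 does not require mixing. Let Assumption 3.1(ii) hold with $\Theta$ bounded. Suppose that, for some $\kappa$ and $\gamma>0$, the laws of the $\kappa$-step record under $\theta$ and $\theta'$ are at Hellinger distance at least $\gamma|\theta-\theta'|$, for every common policy and any two initial laws. Successive conditioning bounds the affinity of the $t$-step records by $\exp(-\gamma^2|\theta-\theta'|^2\lfloor t/\kappa\rfloor/2)$. The affinity bounds the $\theta$-probability that the likelihood of $\theta'$ is at least that of $\theta$. Now take a $t^{-2}$-net of $\Theta$ with $O(t^{2d})$ points. Moving the true parameter to this net changes the law of the record by $O(t^{-3/2})$ in total variation. By a union bound, maximum likelihood over the net satisfies Assumption 3.3 for large $A$.

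## 4. Perturbation of finite-horizon costs

The first lemma shows that a nearly optimal policy has a cost of small variance, even though the cost is not observed.

**Lemma 4.1.** *For every model, start and horizon $L$, the sum $\Xi=\sum_{t<L}(c(X_t,U_t)-\varrho^*)$ satisfies*
$$\mathbb E\,\Xi^2\le L\,(2\,\mathbb E\,\Xi+7H_L).$$

**Proof.** The variable $\xi_t=c(X_t,U_t)-\varrho^*$ is $\mathcal G_{t+1}$-measurable, and $|\xi_t|\le1$. Let $W_s=\mathbb E[\sum_{t=s}^{L-1}\xi_t\mid\mathcal G_s]$. Applying (1) and (2) after time $s$ gives $W_s\ge-H_L$. Applying (2) before time $s$ gives $\mathbb EW_s\le\mathbb E\,\Xi+H_L$. Since $|W_s|\le W_s+2H_L$, we get $\mathbb E|W_s|\le\mathbb E\,\Xi+3H_L$. Therefore
$$\mathbb E\,\Xi^2=\sum_{t<L}\mathbb E\,\xi_t^2+2\sum_{t<L}\mathbb E[\xi_tW_{t+1}]\le L+2L(\mathbb E\,\Xi+3H_L),$$
and the claim follows because $H_L\ge1$. □

**Lemma 4.2.** *Let $Q,Q'$ be any two kernels, let $h=h(Q,Q')$, and set $\Gamma(z)=F_L(z)-L\varrho^*+\frac72H_L$. For every start $z$,*
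$$|F'_L(z)-F_L(z)|\le\tfrac12\Gamma(z)+5L^2h^2.\tag{5}$$
*If $H_n\le H$ for all $n$, the optimal costs under $Q$ and $Q'$ differ by at most $17\sqrt H\,h$.*

**Proof.** Let $P,P'$ be the two laws on $\mathcal G_L$. They have the same initial state and the same action kernels. Integrating out the transitions from last to first shows that their affinity is at least $(1-h^2/2)^L$. Thus
$$h(P,P')^2\le Lh^2.\tag{6}$$
Their densities satisfy $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. We have $|\Xi|\le L$, and $\mathbb E\,\Xi^2\le2L\Gamma$ by Lemma 4.1. The Cauchy–Schwarz inequality gives
$$|F'_L-F_L|=\Bigl|\int\Xi\,(p'-p)\Bigr|\le2Lh\sqrt{2\Gamma}+L^2h^2\le\tfrac12\Gamma+5L^2h^2.$$

Set $\tilde\Gamma=F'_L-L\varrho^*+\frac72H_L$. Then (5) reads
$$\tfrac12\Gamma-5L^2h^2\le\tilde\Gamma\le\tfrac32\Gamma+5L^2h^2.\tag{7}$$
By (2), $\inf_z\Gamma\ge\frac52H_L$ and $\inf_\pi\sup_x\Gamma\le\frac92H_L$. Hence both $m'_L$ and $M'_L$ are within $4H_L+5L^2h^2$ of $L\varrho^*$. The optimal cost under $Q'$ lies between $m'_L/L$ and $M'_L/L$. For $h>0$, take $L=\lceil\sqrt H/h\rceil$ and use $h\le\sqrt2$. □

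Estimate (5) allows blocks of length about $1/h$. We next show that, at most parameters of a smooth family, blocks of length almost $1/h^2$ are allowed.

For the rest of this section Assumption 3.1 is in force. Given a start and a horizon $n$, let $p_\theta$ be the product of the $n$ transition densities. Put $\zeta_\theta=\nabla p_\theta/p_\theta$ and $\chi_\theta=\nabla^2p_\theta/p_\theta$.

**Lemma 4.3.** *There is $C=C(d,K)$ such that $h(Q_\theta,Q_{\theta'})\le C|\theta-\theta'|$ and $\mathbb E_\theta|\zeta_\theta|\le C\sqrt n$. Moreover, if $\lambda\ge2$ and $W$ is $\mathcal G_n$-measurable with $1\le W\le e^\lambda$, then*
$$\mathbb E_\theta[|\zeta_\theta|W]\le C\sqrt{n\lambda}\;\mathbb E_\theta W,\qquad \mathbb E_\theta[|\chi_\theta|W]\le Cn\lambda\,\mathbb E_\theta W,\tag{8}$$
$$\mathbb E_{\theta+v}W\le e^{C|v|\sqrt{n\lambda}}\;\mathbb E_\theta W\qquad(\theta+v\in\Theta).\tag{9}$$

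**Proof.** Integrating $\nabla\sqrt{q_\theta}$ along a segment gives the Hellinger bound. The integrals of $|\nabla q_\theta|$ and $|\nabla^2q_\theta|$ are uniformly bounded, so Taylor's formula applied to $\int q_{\theta+v}=1$ gives $\int\nabla q_\theta=0$.

Hence $\zeta_\theta$ is a sum of $n$ conditionally centered, uniformly sub-Gaussian vectors. Also, $\chi_\theta-\zeta_\theta\zeta_\theta^{\mathsf T}$ is a sum of $n$ uniformly subexponential matrices. By the standard moment bounds [17, Chapter 2], for $\lambda\ge2$ the $L^\lambda$ norms of $\zeta_\theta$ and $\chi_\theta$ are at most $C\sqrt{n\lambda}$ and $Cn\lambda$, respectively.

The norm of $W$ with the conjugate exponent is at most $(\sup W)^{1/\lambda}(\mathbb E_\theta W)^{1-1/\lambda}\le e\,\mathbb E_\theta W$. Hölder's inequality gives (8). Finally, for any bounded $\mathcal G_n$-measurable $W$, Fubini's theorem gives
$$\begin{aligned}\mathbb E_{\theta+v}W-\mathbb E_\theta W&=\int_0^1\mathbb E_{\theta+sv}[(v\cdot\zeta_{\theta+sv})W]\,ds\\&=v\cdot\mathbb E_\theta[\zeta_\theta W]+\int_0^1(1-s)\,\mathbb E_{\theta+sv}[(v^{\mathsf T}\chi_{\theta+sv}v)W]\,ds.\end{aligned}\tag{10}$$
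Now (9) follows from (8) and Gronwall's inequality. □

**Lemma 4.4.** *Let $I\subset\Theta$ be a closed coordinate cube. There are $\eta,C>0$, depending only on $d,K,H,I,\Theta$, with the following property. For each power of two $L$, with $\lambda=2+\log_2L$, there is a function $\Phi_L\ge0$ on $I$ such that $\int_I\Phi_L\le C\sqrt\lambda$ and*
$$F^{\theta'}_L(z)-m_L(\theta')\le3\bigl(F^{\theta''}_L(z)-m_L(\theta'')\bigr)+\Phi_L(\theta)\tag{11}$$
*for every start $z$, every $\theta\in I$, and all $\theta',\theta''$ within distance $\eta/(\lambda\sqrt L)$ of $\theta$.*

**Proof.** For $n=1,2,4,\dots,L$, let $r_n=\eta_0/(\lambda\sqrt n)$. The constant $\eta_0\le1$ is smaller than the distance from $I$ to the complement of $\Theta$, and is decreased below. Fix $\theta\in I$, and define
$$G_n(z)=1+F_n^\theta(z)-m_n(\theta)\in[1,e^\lambda],$$
$$D_n(z,v)=F_n^{\theta+v}(z)-F_n^\theta(z)-v\cdot\nabla F_n^\theta(z).$$
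The gradient exists by (10), and equals $\mathbb E_\theta[\zeta_\theta\sum_{t<n}c(X_t,U_t)]$. With $e_i$ the coordinate vectors, put
$$\Delta_{n,i}(\theta)=m_n(\theta+r_ne_i)+m_n(\theta-r_ne_i)-2m_n(\theta),\qquad\beta_n=\sum_{i=1}^d|\Delta_{n,i}|.$$
Define functions of $\theta$ by $\alpha_1=0$ and
$$\alpha_{2n}=\alpha_n+\lambda^{-1}(\alpha_n+\beta_n)+(2H+1)\lambda^{-1/2}.\tag{12}$$
These functions are continuous, since $F_n^\theta(z)$ is Lipschitz in $\theta$ uniformly in $z$. We claim that for every start $z$,
$$|D_n(z,v)|\le\frac{|v|^2}{r_n^2}\bigl(\alpha_n+\lambda^{-1/2}G_n(z)\bigr),\qquad|v|\le r_n.\tag{13}$$
This holds for $n=1$, because $F_1$ does not depend on $\theta$.

*Step 1: a bound on gradients.* Suppose that (13) holds for $n$. Let $b_n$ be the vector with components $(m_n(\theta+r_ne_i)-m_n(\theta-r_ne_i))/(2r_n)$. Then
$$m_n(\theta)\pm r_nb_{n,i}+\tfrac12\Delta_{n,i}\le F_n^{\theta\pm r_ne_i}(z)\le F_n^\theta(z)\pm r_n\partial_iF^\theta_n(z)+\alpha_n+G_n(z).$$
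Using both signs, we obtain
$$r_n|\nabla F_n^\theta(z)-b_n|\le\sqrt d\,\bigl(2G_n(z)+\alpha_n+\beta_n\bigr).\tag{14}$$

*Step 2: doubling the horizon.* By (1), $F^\vartheta_{2n}(z)=F^\vartheta_n(z)+\mathbb E_\vartheta F^\vartheta_n(z_n)$ for every $\vartheta$. Since the increments of the score are conditionally centered,
$$\nabla F^\theta_{2n}(z)=\nabla F^\theta_n(z)+\mathbb E_\theta\nabla F^\theta_n(z_n)+\mathbb E_\theta[\zeta_\theta G_n(z_n)].$$
Consequently,
$$\begin{aligned}D_{2n}(z,v)={}&D_n(z,v)+\mathbb E_{\theta+v}D_n(z_n,v)\\&+(\mathbb E_{\theta+v}-\mathbb E_\theta)\bigl[v\cdot(\nabla F_n^\theta(z_n)-b_n)\bigr]\\&+(\mathbb E_{\theta+v}-\mathbb E_\theta)[G_n(z_n)]-v\cdot\mathbb E_\theta[\zeta_\theta G_n(z_n)].\end{aligned}\tag{15}$$

Let $|v|\le r_{2n}$, $w=|v|^2/r_n^2$ and $\bar G=\mathbb E_\theta G_n(z_n)$. For small $\eta_0$, (9) gives $\mathbb E_{\theta+sv}G_n(z_n)\le\frac32\bar G$ for $0\le s\le1$. By (13), the first line on the right of (15) is at most, in absolute value,
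$$w\bigl(2\alpha_n+\lambda^{-1/2}(G_n(z)+\tfrac32\bar G)\bigr).$$
By (10), (14) and Lemma 4.3, the second line is at most
$$\frac{C|v|^2}{r_n}\bigl(\sqrt{n\lambda}\,\bar G+\sqrt n\,(\alpha_n+\beta_n)\bigr)=C\eta_0w\bigl(\lambda^{-1/2}\bar G+\lambda^{-1}(\alpha_n+\beta_n)\bigr).$$
By (8) and (10), the third line is at most $C|v|^2n\lambda\bar G=C\eta_0^2w\lambda^{-1}\bar G$. So, for $\eta_0$ small in terms of $d$ and $K$,
$$|D_{2n}(z,v)|\le2w\Bigl(\alpha_n+\lambda^{-1}(\alpha_n+\beta_n)+\lambda^{-1/2}(G_n(z)+\bar G)\Bigr).$$
Here $2w=|v|^2/r_{2n}^2$. Moreover, by (2),
$$G_n(z)+\bar G=G_{2n}(z)+1+m_{2n}(\theta)-2m_n(\theta)\le G_{2n}(z)+1+2H.$$
This proves (13) for $2n$. Hence (13) and (14) hold for all powers of two $n\le L$.

*Step 3: averaging over the parameter.* Apply (13) with $v=\pm r_ne_i$ to starts with $G_n(z)\to1$. This gives
$$\Delta_{n,i}\le2\alpha_n+2\lambda^{-1/2}.$$
On the other hand, the integral of $\Delta_{n,i}$ over $I$ telescopes in the direction $e_i$. What remains are integrals of first differences of $m_n$, with step $r_n$, over two slabs of width $r_n$. By (2) and Lemmas 4.2 and 4.3, these differences are at most $Cnr_n+H$. Thus
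$$\Bigl|\int_I\Delta_{n,i}\Bigr|\le Cr_n(nr_n+1)\le C/\lambda.$$
Since $|\Delta|=2\Delta^+-\Delta$, it follows that
$$\int_I\beta_n\le4d\int_I\alpha_n+C\lambda^{-1/2}.$$
By (12), $\int_I\alpha_{2n}\le(1+C/\lambda)\int_I\alpha_n+C\lambda^{-1/2}$. There are fewer than $\lambda$ doublings, so $\int_I(\alpha_L+\beta_L)\le C\sqrt\lambda$.

*Step 4: conclusion.* Let $\eta=\eta_0/(8\sqrt d)$ and $a=\alpha_L+\beta_L$. For $|v|\le\eta/(\lambda\sqrt L)$, estimates (13) and (14) give
$$|F_L^{\theta+v}(z)-F_L^\theta(z)-v\cdot b_L|\le\tfrac12G_L(z)+a.$$
Since $\inf_zG_L(z)=1$, subtracting the infimum over $z$ yields
$$\tfrac12G_L(z)-2a-\tfrac32\le F_L^{\theta+v}(z)-m_L(\theta+v)\le\tfrac32G_L(z)+2a.$$
Use the upper bound at $\theta'$ and the lower bound at $\theta''$. This proves (11) with $\Phi_L=8a+5$. □

## 5. Main results

We begin with a fixed estimate. Nothing is assumed about the estimated model, and it need not have the same null sets as the true one.

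**Theorem 5.1.** *Let $Q,Q'$ be any two kernels, and let $\pi$ be an $L$-block policy for $Q'$. Then, under $Q$,*
$$\sup_xF_L(x,\pi)-L\varrho^*\le10H_L+2B+20L^2h(Q,Q')^2.\tag{16}$$
*In particular, suppose that $H_n\le H$ for all $n$, that $B\le H$, and that $h(Q,Q')\le\delta$ with $0<\delta\le1$. If $L=\lceil\sqrt H/\delta\rceil$, then repeating $\pi$ has average cost at most $\varrho^*+52\sqrt H\,\delta$.*

**Proof.** Write $\epsilon=L^2h(Q,Q')^2$. The upper bound in (7) gives $\inf_{\pi'}\sup_x\tilde\Gamma(x,\pi')\le\frac{27}4H_L+5\epsilon$. By Definition 3.2, $\tilde\Gamma(x,\pi)\le\frac{27}4H_L+5\epsilon+B$ for all $x$. The lower bound in (7) then gives
$$\Gamma(x,\pi)\le\tfrac{27}2H_L+20\epsilon+2B,$$
which is (16). For the last assertion, sum over blocks using (1), and note that $\sqrt H/\delta\le L\le2\sqrt H/\delta$. □

**Theorem 5.2.** *Let $\hat\pi$ use the fixed schedule.*

(i) *Suppose that $H_n=o(n)$, that $\delta_k\to0$, and that Assumption 3.2 holds for all large $k$. Then $\hat\pi$ is average-cost optimal.*

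(ii) *Suppose that $H_n\le H$ for all $n$, that $B\le H$, and that Assumption 3.2 holds. Then*
$$R(T)\le24\Bigl(\sigma+\frac H\sigma\Bigr)\sum_{2^k\le T}2^k\delta_k.$$
*In particular, if $\delta_k=A2^{-k/2}$ and $\sigma=\sqrt H$, then $R(T)\le170A\sqrt{HT}$.*

**Proof.** Condition on the beginning of a block and apply (1) and (16). In epoch $k$, the regret per step of a complete block is at most
$$\frac{10H_{L_k}+2B}{L_k}+20L_k\delta_k^2.\tag{17}$$
Time $0$ and the last incomplete block contribute at most $1+L_j$, where $j=\lfloor\log_2T\rfloor$.

In case (i), we have $L_k\to\infty$, $L_k\delta_k^2\to0$ and $L_k\le\sigma2^{k/2}$. Hence (17) tends to zero and $\limsup R(T)/T\le0$.

In case (ii), suppose first that $1\le\sigma/\delta_k\le2^k$. Then (17) is at most $(24H/\sigma+20\sigma)\delta_k$. In every other epoch, $\delta_k\ge2^{-k/2}$ and $\sigma\ge1$ imply $\sigma\delta_k\ge1$, so the regret per step is at most $\sigma\delta_k$. Finally, $1\le\delta_0$ and $L_j\le\sigma2^j\delta_j$. Summing these bounds proves the claim. □

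For finite models, a known accuracy can be extracted from consistency alone. The hypothesis below is implied by [1, Assumption 3.2], required at every parameter.

**Corollary 5.1.** *Let $\{Q_\theta\}$ be a continuous family of finite models, indexed by a compact metric space $\Theta$, with $\psi_0$ known. Suppose that under each policy some sequence of estimates converges in probability to $\theta$, whichever $\theta\in\Theta$ is true. Then $\hat Q_k$ and $\delta_k$ can be chosen so that $\hat\pi$ is average-cost optimal at every $\theta$ with $H_n(\theta)=o(n)$. This includes every $\theta$ at which (3) has a bounded solution.*

**Proof.** Let $N=|\mathcal S|$ and $\theta\ne\theta'$. For a finite record $\omega$, let $Q_\theta(\omega)$ be the product of the matrices along $\omega$. Call $(i,i')$ *accessible* if $[\psi_0Q_\theta(\omega)]_i>0$ and $[\psi_0Q_{\theta'}(\omega)]_{i'}>0$ for some $\omega$, possibly empty. Let $a_n$ be the largest affinity between the laws of the $n$-step record under $(\theta,i)$ and $(\theta',i')$, over accessible pairs and deterministic policies.

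By hypothesis, the laws of the infinite record from $\psi_0$ under $\theta$ and $\theta'$ are singular for every policy. The same holds from an accessible pair, as one sees by first playing the actions in $\omega$. The deterministic policies form a compact product space, so Dini's theorem gives $a_n\downarrow0$.

Split a record at time $n$ according to the two core states at that time. Only accessible pairs contribute. Subadditivity of the square root, followed by the Cauchy–Schwarz inequality, gives $a_{n+n'}\le Na_na_{n'}$. Likewise, the affinity from $\psi_0$ is at most $Na_n$. This bound extends to randomized policies by averaging.

Let $\Theta_j$ be the compact set on which every entry of $Q_\theta$ is either zero or at least $1/j$. The pattern of zeros is locally constant on $\Theta_j$. So $a_n$ is continuous on the compact set of pairs in $\Theta_j^2$ with $h(Q_\theta,Q_{\theta'})\ge1/j$. By Dini's theorem, $Na_n\le\frac12$ on this set for some $n$. The affinities therefore decay exponentially, uniformly over these pairs and over all policies.

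At time $t$, maximize the likelihood over a $t^{-1}$-net of $\Theta_j$ for the distance $h$, chosen with polynomially many points. By (6), replacing $\theta\in\Theta_j$ by a nearest net point changes the law of the record by at most $t^{-1/2}$ in total variation. Under that net point, a union bound shows that the estimate is within $1/j$ of it, except with exponentially small probability. So there are times $t_j\uparrow\infty$ such that the estimate satisfies $\mathbb E\,h^2\le9/j^2$ for all $t\ge t_j$, all $\theta\in\Theta_j$ and all policies.

Use this estimate when $t_j\le2^k<t_{j+1}$, with $\delta_k=\max\{3/j,2^{-k/2}\}$. Every $\theta$ belongs to $\Theta_j$ for all large $j$, so Theorem 5.2(i) applies. □

In a smooth family, regret of order $\sqrt T$ is exceptional.

**Theorem 5.3.** *Let Assumptions 3.1 and 3.3 hold, and let $\hat\pi$ use the self-tuned schedule. Then, for $T\ge2$:*

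(i) *$\sup_{\theta\in\Theta}R_\theta(T)\le C\sqrt{T\log T}$.*

(ii) *$\int_I\max_{t\le T}R_\theta(t)\,d\theta\le C_I(\log T)^{9/2}$ for every closed coordinate cube $I\subset\Theta$.*

(iii) *For Lebesgue-almost every $\theta$ and every $\varepsilon>0$, $R_\theta(T)=O((\log T)^{9/2+\varepsilon})$.*

*The constant $C$ depends only on $d,K,H,A,B$, and $C_I$ depends in addition on $I$ and $\Theta$.*

**Proof.** The event $|\hat\theta_k-\theta|>\delta_k$ contributes at most $1$ to the regret of epoch $k$. Off this event, the conditional regret of the epoch is at most $2^k\min_L\Lambda_k(L)$, by (1) and (4). By (1) and (2), $R_\theta(t)\le R_\theta(t')+H$ whenever $t\le t'$. It therefore suffices to consider complete epochs. Finitely many initial epochs can be absorbed in the constants.

By Theorem 5.1 and Lemma 4.3, $\Lambda_k(L)\le C(1/L+L\delta_k^2)$. Taking $L$ of order $1/\delta_k$ and summing over $k$ proves (i).

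For (ii), let $\theta\in I$, and let $L$ be the largest power of two with
$$L\le\frac{\eta^2}{4\delta_k^2(k+2)^2}.$$
For large $k$ we have $2^k/(C_Ik^3)\le L\le2^k$, and hence $2\delta_k\le\eta/(\lambda\sqrt L)$. If $|\hat\theta_k-\theta|\le\delta_k$, then Lemma 4.4 applies with $\theta''=\hat\theta_k$ and with $\theta'$ equal to any $\vartheta$ in (4). Moreover,
$$F^{\hat\theta_k}_L(x,\pi^{k,L})-m_L(\hat\theta_k)\le H+B,\qquad m_L(\vartheta)\le L\varrho^*_\vartheta.$$
Thus $\Lambda_k(L)\le(3(H+B)+\Phi_L(\theta))/L$. The regret of epoch $k$ is therefore at most
$$g_k(\theta)\triangleq C_Ik^3\bigl(1+\Phi_L(\theta)\bigr),\qquad\text{where}\quad\int_Ig_k\le C_Ik^{7/2}.$$
Summing over $k$ proves (ii).

Finally, $\sum_kk^{-9/2-\varepsilon}g_k$ is integrable on $I$, so it is finite almost everywhere. Where it is finite, $\sum_{k\le j}g_k=O(j^{9/2+\varepsilon})$. Countably many cubes cover $\Theta$, and $R_\theta(T)\ge-H$ by (2). This proves (iii). □

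The lower bounds all come from one example. Fix $H\ge1$. A machine is either working or broken, and is initially working. The unknown parameter is $\theta\in[0,\frac14]$. There are two kinds of action.

- *Operate* at a setting $u\in[0,\frac14]$. A working machine breaks with probability $(u-\theta)^2$, and a broken machine stays broken.
- *Service* the machine. With probability $1/H$ the service is completed and the machine is then working. Otherwise its state is unchanged.

A step costs $1$ if the machine is broken or being serviced, and $0$ otherwise. In Model I, only completions are observed. In Model II, an independent coin with success probability $\frac12+\theta$ is also observed at each step.

Servicing until completion and then operating at $u=\theta$ has total expected cost $H$. So $\varrho^*_\theta=0$ and $H_n\le H$ in both models. Equation (3) has a bounded solution, equal to $0$ when the machine is known to be working and to $H$ elsewhere. A direct calculation gives $h(Q_\theta,Q_{\theta'})\le2|\theta-\theta'|$. In Model II, the coin frequency gives estimates that satisfy Assumption 3.2 with $\delta_k=2^{-k/2}$.

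**Theorem 5.4.** *Let $\theta,\theta'\in[0,\frac14]$ and $\tau=|\theta-\theta'|>0$.*

(i) *In Model I, if $\sqrt H\,\tau\le1$, every policy satisfies $\max\{J_\theta,J_{\theta'}\}\ge\sqrt H\,\tau/20$.*

(ii) *In Model II, if $T\ge100H$ and $\tau=1/(8\sqrt T)$, every policy satisfies $R_\theta(T)+R_{\theta'}(T)\ge c_0\sqrt{HT}$, where $c_0>0$ is universal.*

(iii) *In Model I, consider any controller that acts on the record and on the estimates $\hat\theta_0,\dots,\hat\theta_t$ received so far. There are a parameter and a deterministic sequence of estimates converging to it for which this controller is not average-cost optimal.*

**Proof.** Fix a record of length $T$ with $\nu$ completions, and let $\mathcal C_\theta$ be the conditional expected cost given this record. The observations carry no information on breakdowns, so conditioning does not change their probabilities.

Let $\ell\ge1$ be an integer. All but at most $\ell(\nu+1)$ steps are either service steps, or are preceded by at least $\ell$ operating steps since the last completion (or since time $0$). We have $(u-\theta)^2+(u-\theta')^2\ge\tau^2/2$. So at a step of the second kind, under one of the two parameters, the machine is broken with probability at least $1-e^{-\ell\tau^2/4}$. Therefore
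$$\mathcal C_\theta+\mathcal C_{\theta'}\ge\bigl(1-e^{-\ell\tau^2/4}\bigr)\bigl(T-\ell(\nu+1)\bigr).\tag{18}$$
Since each service step costs $1$, we also have $\mathbb E_\theta\nu\le R_\theta(T)/H$. In Model I the law of the record does not depend on the parameter, and hence
$$R_\theta(T)+R_{\theta'}(T)\ge\bigl(1-e^{-\ell\tau^2/4}\bigr)\bigl(T-\ell-\ell R_\theta(T)/H\bigr).\tag{19}$$

For (i), take $\ell=\lceil\sqrt H/\tau\rceil\le2\sqrt H/\tau$. The first factor in (19) is at least $\sqrt H\,\tau/5$. If both average costs were less than $\sqrt H\,\tau/20$, then (19) would give $J_\theta+J_{\theta'}\ge\frac9{50}\sqrt H\,\tau$, a contradiction.

For (ii), we may assume that $R_\theta(T)\le\sqrt{HT}$. Then the event $\{\nu\le4\sqrt{T/H}\}$ has $\theta$-probability at least $\frac34$. The relative entropy between the two laws of the record is at most $\frac{16}3T\tau^2=\frac1{12}$. By Pinsker's inequality, their total variation distance is less than $\frac14$. The minimum of the two laws thus gives this event mass at least $\frac12$. Take $\ell=\lfloor\sqrt{HT}/10\rfloor\ge\sqrt{HT}/20$. On the event, $\ell(\nu+1)\le T/2$, so integrating (18) gives
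$$R_\theta(T)+R_{\theta'}(T)\ge\frac T4\bigl(1-e^{-\ell/(256T)}\bigr)\ge\frac{\ell}{2048}.$$

For (iii), let $T\to\infty$ and then $\ell\to\infty$ in (19). This shows that a policy with $J_\theta=0$ for some $\theta>0$ satisfies $R_0(T)/T\to1$. Suppose that a controller is optimal for every convergent sequence of estimates. Let $T_0=0$. Having fixed the estimates before time $T_{j-1}$, continue them with the constant value $1/(4j)$. The resulting policy is optimal for that parameter, so $R_0(T_j)\ge T_j/2$ for some $T_j>T_{j-1}$. Fix the estimates before $T_j$, and repeat. The sequence so constructed converges to $0$ and gives $J_0\ge\frac12$, a contradiction. □

Parts (i) and (ii) show that the orders in Theorems 5.1 and 5.2 cannot be improved by any policy. Integrating (ii) over $\theta$ also shows that the smoothness condition in Assumption 3.1(ii) cannot be omitted from Theorem 5.3(ii).

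## 6. Conclusion

Given estimates of known accuracy and a bounded price for an unknown initial state, a POMDP can be controlled at the optimal rate without tracking its true filter and without observing its cost. Periodic restarts take the place of filter stability.

The results are statistical, and they do not make the computation of block policies efficient. We do not claim that the exponent $9/2$ in Theorem 5.3 is sharp. As in [1], the estimates are assumed to be accurate under every policy. When this fails, the controller must explore deliberately, and the resulting rates for unobserved costs are not determined here.
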